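# Sparse Perturbation Can Be Exponentially Better than Full Perturbation in Sharpness-Aware Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sharpness-Aware Minimization (SAM) often improves when only part of the weights is perturbed, even though the resulting minima can be sharper. We prove that a fixed mask changes what SAM optimizes. The setting is square loss, batch size one, and small step size and radius. For any smooth network with a rescaling symmetry that the mask breaks, we find an exact Lyapunov function. It shows that the perturbed weights diverge like $t^{1/4}$, while a scale-invariant sharpness converges and becomes stationary. This covers pre-normalization transformers perturbed in their normalization layers, whose Hessian trace then tends to infinity. For deep diagonal and gated networks we prove global convergence to the minimizers of the standardized group lasso, at every depth and without small initialization. Finally, we separate sparse from full perturbation. On $d$ random ReLU features, a mask of 50% sparsity recovers a sparse teacher exactly from $(\log d)^2$ samples. Full SAM, started at the same point, is asymptotically no better than a constant predictor with as many as $d^{1/4}$ samples.

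## 1 Introduction

An over-parameterized network can fit its training set in many ways, and the optimizer decides which one is returned. SAM [1] steers this choice toward flat minima by evaluating each gradient at adversarially perturbed weights.

Mi *et al.* [2] introduced Sparse SAM (SSAM), which multiplies the perturbation by a binary mask. Their aim was efficiency, but they found that perturbing half of the weights can raise test accuracy. They suggested that full perturbation leads to suboptimal minima. Müller *et al.* [3] then found that perturbing only the normalization layers often beats SAM, while producing larger normalization gains and *sharper* minima.

The available theory gives masked SAM the same convergence rate and the same generalization bound as SAM [2]. It does not distinguish the two methods, which leaves a question open:

<p align="center"><i>What does SAM optimize when the perturbation is masked, and can that be better than flatness?</i></p>

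We first show that SSAM descends the Hessian trace of the perturbed coordinates. For layerwise masks this quantity usually has no minimizer: enlarging the perturbed layer and shrinking the next one sends it to zero without changing the predictor. One might conclude that such a mask cannot regularize. We show that the way the weights escape to infinity selects a predictor, by a criterion that is invariant under the rescaling.

We make three contributions.

- **A general law.** We derive the limiting dynamics of SSAM (Theorem 1). If the mask breaks a rescaling symmetry, squared weight norm times masked sharpness is monotone, and the dynamics becomes stationary for relative sharpness (Theorem 2). No convexity or boundedness is assumed.
- **Global convergence.** On deep diagonal and gated networks, SSAM converges to the global minimum of that measure, with an explicit bound (Theorem 3).
- **An exponential separation.** On two learning problems, SSAM needs polylogarithmically many samples, while SAM and gradient flow fail with polynomially many (Theorems 4 and 5). A uniformly random mask redrawn at every step fails as SAM does, so sparsity alone does not explain the gain.

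## 2 Related Work

**SAM with sparse perturbation.** Masks have been chosen at random [4], by Fisher information or dynamic sparse training [2], by layer type [3], and by a bandit over layers [5]. To our knowledge, no earlier work identifies the predictor that a mask selects or proves that a mask lowers the sample complexity of SAM.

**Implicit bias of sharpness minimization.** Wen *et al.* [6] prove that SAM with batch size one follows the gradient flow of the Hessian trace along the minimizers. They build on the framework of Li *et al.* [7]. Theorem 1 is the masked version of their result, and it uses their idea of tracking a projection of the iterates.

Global convergence of the trace flow is known for two-layer diagonal networks [7], certain two-layer nonlinear networks [8], and two-layer matrix sensing [9]. The separations in [7], [9] show that reducing the trace beats gradient descent. In our setting the flow has no limit point, and the method that wins sends the trace to infinity. SAM on diagonal networks is also studied in [10], [11]. Our lower bound for SAM uses the arcsinh potential of Woodworth *et al.* [12] with a shrinking scale, as in [10].

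**Rescaling symmetry.** Rescaling can change sharpness arbitrarily [13]. Petzka *et al.* [14] therefore proposed the product of a layer's squared norm and its Hessian trace. ASAM [15] and FAM [16] build such invariance into the algorithm. We show that a fixed mask produces it with ordinary Euclidean perturbations. Gradient flow conserves the imbalance between layers [17] and full SAM reduces it [18], whereas our masks make it grow. Our monotonicity argument is analogous to the one of Lyu and Li [19] for the normalized margin.

**Flat minima that memorize.** Wen *et al.* [20] and Liang *et al.* [21] construct flat ReLU networks that memorize through rarely active units. The failure of SAM in Theorem 4 follows their mechanism.

## 3 Rethinking the Mask in Sparse SAM

### 3.1 Preliminary

Let $w\in\mathbb R^D$ be the trained weights and $(x_i,y_i)_{i=1}^n$ the data. Write $f_i(w)=f(w;x_i)$, $\ell_i=\frac12(f_i-y_i)^2$, $L=\frac1n\sum_i\ell_i$ and $H=\nabla^2L$. On $\mathbb R^n$ we use $\langle a,b\rangle_n=\frac1n\sum_ia_ib_i$ and its norm $\|\cdot\|_n$. The regular interpolators form the manifold

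$$\Gamma=\{w:\ f_i(w)=y_i\text{ for all }i,\ \text{ and }\nabla f_1(w),\dots,\nabla f_n(w)\text{ are linearly independent}\}.$$

Let $P(w)$ be the orthogonal projection onto its tangent space. For $\bar m\in[0,1]^D$, the *masked sharpness* is

$$R(w)=\frac1n\sum_{i=1}^n\sum_{p=1}^D\bar m_p\,(\partial_pf_i(w))^2 .$$

On $\Gamma$ it equals $\sum_p\bar m_pH_{pp}$.

### 3.2 Rethinking What the Mask Penalizes

This subsection is motivation only. Consider $f=\sum_ru_rv_r\phi_r(x)$ with gains $u$ and head $v$. Put $\beta_r=u_rv_r$ and $s_r=\|\phi_r\|_n$.

**What does full perturbation penalize?** The Hessian trace is $\sum_rs_r^2(u_r^2+v_r^2)$. Its minimum for a given $\beta$ is $2\sum_rs_r^2|\beta_r|$. A feature that equals $\varepsilon$ on example $i$ and zero on the others fits $y_i$ at cost $2\varepsilon|y_i|/n$. Memorizing with weak features is therefore almost free.

**What changes if only the gains are perturbed?** Now $R=\sum_rs_r^2v_r^2$, whose infimum is zero for every $\beta$. We will show that the relevant quantity is $\|u\|^2R$. Its infimum for a given $\beta$ is $(\sum_rs_r|\beta_r|)^2$. The weight $s_r^2$ has become $s_r$, so weak features get no discount.

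## 4 Methodology

### 4.1 Sparse SAM with a Fixed Mask

> **Algorithm 1: SSAM with batch size one**
>
> **Input:** initial weights $w_0$, step size $\eta$, radius $\rho$, a distribution of masks on $\{0,1\}^D$ with mean $\bar m$.
>
> For $j=0,1,2,\dots$
> 1. Draw a uniform index $i$ and a mask $m$, independently.
> 2. Set $\epsilon=\rho\,\operatorname{sign}(f_i(w_j)-y_i)\,\dfrac{m\odot\nabla f_i(w_j)}{\|m\odot\nabla f_i(w_j)\|}$.
> 3. Set $w_{j+1}=w_j-\eta\nabla\ell_i(w_j+\epsilon)$.

We use $\operatorname{sign}0=1$ and $0/0=0$. A *fixed* mask is deterministic, and $m=\mathbf 1$ is SAM. Step 2 normalizes the masked gradient, so $\rho$ is the length of the perturbation actually applied. Mi *et al.* normalize before masking. Theorem 5 also covers their convention.

### 4.2 Masks That Break a Symmetry

Suppose that $w=(u,v,z)$, and that multiplying $u$ by $c$ while dividing $v$ by $c$ leaves the network unchanged. We study the fixed mask that selects $u$. There are two main examples.

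**Normalization mask.** Take a pre-normalization transformer with smooth activations. Let $u$ collect the gains and shifts of the normalization layers, and let $v$ collect the matrices that read their outputs. This is the mask of [3].

**Gain mask.** For $q\ge0$ and fixed vector-valued features $\psi_r$, let

$$f(w;x)=\sum_{r=1}^d u_r\,z_{1r}\cdots z_{qr}\,\langle v_r,\psi_r(x)\rangle. \tag{1}$$

This includes diagonal linear networks of any depth, gated networks with fixed gates, and a gain and head trained on any frozen backbone. For scalar features the mask is a $1{:}(q+2)$ structured pattern.

### 4.3 Theoretical Analysis of Sparse SAM

**Assumption 1.** (Smoothness.) Each $f_i$ is $C^\infty$ in $w$.

**Assumption 2.** (Broken symmetry.) For all $i$ and $c>0$, $f_i(cu,v/c,z)=f_i(u,v,z)$. The mask is fixed and selects exactly $u$.

Define the *slow flow* on $\Gamma$ by

$$\dot w=-\tfrac12P(w)\nabla R(w). \tag{2}$$

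For Lebesgue-almost every label vector, its solutions exist for all $t\ge0$ (Lemma 1).

**Theorem 1.** *Let Assumption 1 hold. Suppose that the gradient flow of $L$ from $w_0$ converges to $w(0)\in\Gamma$, and that (2) has a solution on $[0,T]$ with $T>0$. Then $w_{\lfloor T/(\eta\rho^2)\rfloor}\to w(T)$ in probability as $(\eta,\rho)\to(0,0)$.*

If the mask is redrawn uniformly at a given sparsity, then $\bar m$ is a multiple of $\mathbf 1$. In that case (2) is the flow of full SAM, slowed down.

Under Assumption 2 we have $R=\operatorname{tr}H_{uu}$ on $\Gamma$. Define

$$N=\|u\|^2+\|v\|^2,\qquad K=NR,\qquad S=\|u\|^2R .$$

The *relative sharpness* $S$ is the measure of [14] for the block $u$. It is invariant under the rescaling, so we examine it at the normalized point $\hat w=(u/\|u\|,\ \|u\|v,\ z)$.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $w(t)$ solve (2) for all $t\ge0$.*

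*(a) $K(w(t))$ is nonincreasing. Call its limit $K_\infty$.*

*(b) If $K_\infty>0$, then $\|u\|^2\sim2\sqrt{K_\infty t}$, $\|v\|^2=o(\sqrt t)$ and $S\to K_\infty$. Moreover, for some $t_0>0$,*

$$\int_{t_0}^\infty\big\|P(\hat w(t))\,\nabla S(\hat w(t))\big\|^2\,\frac{dt}{t}<\infty. \tag{3}$$

*(c) Suppose that the network ends in a normalization layer and a linear head, $f=\langle a,\gamma\odot\bar h(x)+\gamma_0\rangle+a_0$. Here $(\gamma,\gamma_0)$ is part of $u$, and $\bar h$ depends only on earlier weights. If the labels have empirical variance $V_y>0$, then $K_\infty\ge V_y$ and*

$$\operatorname{tr}H(w(t))\ \ge\ (2-o(1))\,V_y\sqrt{t/K_\infty}.$$

By (3), the gradient of $S$ along $\Gamma$ exceeds any given threshold only for a finite amount of logarithmic time. In particular, if $\hat w(t)$ converges in $\Gamma$, its limit is a critical point of $S$.

Growing gains and growing sharpness agree qualitatively with the observations in [3]. Those experiments use weight decay and other sharpness measures, so the theorem offers a mechanism for them and does not predict their values.

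For model (1), stationarity improves to global optimality. Let $\Psi_rv_r=(\langle v_r,\psi_r(x_i)\rangle)_{i\le n}$. Let $E_r$ be the range of $\Psi_r$, and let $\sigma_r$ be its least nonzero singular value as a map into $(\mathbb R^n,\|\cdot\|_n)$. Let $h_r(t)\in E_r$ be the vector of training outputs of the $r$-th summand of (1). The standardized group lasso [22], in interpolating form, is

$$\Omega=\min\Big\{\sum_r\|h_r\|_n:\ h_r\in E_r,\ \sum_rh_r=y\Big\}. \tag{4}$$

**Theorem 3.** *Consider (1) with the gain mask. Assume that $\sum_rE_r=\mathbb R^n$ and $y\ne0$. Assume that for some $\alpha>0$ the initial weights satisfy $u_r^2\ge\|v_r\|^2+\alpha^2$ and $z_{lr}^2\ge\|v_r\|^2+\alpha^2$ for all $l,r$.*

*Then gradient flow converges to a point $w(0)\in\Gamma$, and (2) has a solution for all $t\ge0$. Whenever $N(t)>N(0)$,*

$$\Omega\le\sum_r\|h_r(t)\|_n\le\sqrt{S(t)}\le\sqrt{K(t)}\le\frac{\Omega\sqrt{\log(N(t)/\alpha^2)}+C_0}{\sqrt{\log(N(t)/N(0))}}. \tag{5}$$

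*Here $C_0=\alpha^{-q-1}\sqrt{R(0)}\sum_{r:E_r\neq0}\|h^*_r\|_n/\sigma_r$ for any minimizer $h^*$ of (4).*

*Furthermore, $N(t)\sim2\Omega\sqrt t$. Hence $S(t)\to\Omega^2=\inf_\Gamma S$, and $h(t)$ converges to the set of minimizers of (4). At the same time, $\operatorname{tr}H(w(t))\to\infty$.*

Problem (4) does not depend on the depth or the initial scale. It is also unchanged by an invertible linear transformation of any $\psi_r$. All proofs are in the **Supplementary Materials**.

## 5 Comparison with SAM

**Setting.** We take $f=\sum_{r\le d}u_rv_r\phi_r(x)$, initialized with unit gains $u=\mathbf 1$ and a zero head $v=0$. Labels come from a teacher $f^*=\sum_{r\le k}\beta_r^*\phi_r$. The number $k$ and the nonzero coefficients $\beta^*_r$ stay fixed as $d\to\infty$. The test error is $\operatorname{Err}(w)=\mathbb E_x(f(w;x)-f^*(x))^2$. The best constant predictor has error $\operatorname{Var}f^*$.

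Let $w^{\rm sp}(t)$ be the slow flow of the gain mask, which has 50% sparsity. Let $w^{\rm full}(t)$ be the slow flow of SAM. Both start at the limit of gradient flow.

### 5.1 Random ReLU Features

Let $x\sim\mathcal N(0,I_d)$ and $\phi_r(x)=\max(\langle o_r,x\rangle+b_r,0)$. The vectors $o_r$ are orthonormal, the biases $b_r$ are independent standard Gaussians, and both are frozen.

**Theorem 4.** *Let $(\log d)^2\le n\le d^{1/4}$ and $\delta>0$. With probability tending to one over the biases and the sample, both flows exist for all time and the following hold.*

*(a) $\operatorname{Err}(w^{\rm sp}(t))\to0$ as $t\to\infty$, while $\operatorname{tr}H(w^{\rm sp}(t))\to\infty$.*

*(b) $\operatorname{Err}(w^{\rm full}(t))\ge(1-\delta)\operatorname{Var}f^*$ for every $t\ge0$, while $\operatorname{tr}H(w^{\rm full}(t))$ is nonincreasing.*

Part (b) covers the solution of gradient flow ($t=0$), every stopping time of the SAM flow, and uniformly redrawn masks.

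Theorem 1 transfers both parts to Algorithm 1. For large $T$ and then small $\eta,\rho$, SSAM has arbitrarily small error after $\lfloor T/(\eta\rho^2)\rfloor$ steps, with high probability. For any $T>0$ and small $\eta,\rho$, SAM has error at least $(1-2\delta)\operatorname{Var}f^*$, with high probability.

### 5.2 A Fully Trained Diagonal Network

Now let $\phi_r(x)=x_r$, so that no weight is frozen. The inputs have a power-law spectrum: $x_r=r^{-1/4}\xi_r$, with independent uniform signs $\xi_r$.

**Theorem 5.** *There is an absolute constant $C$ such that the conclusions of Theorem 4 hold for this problem whenever $Ck\log d\le n=o(\sqrt d)$. Part (a) also holds when the gradient is normalized before masking, as in [2].*

## 6 Conclusion

A fixed mask that breaks a rescaling symmetry makes SAM optimize relative sharpness, even as the Hessian trace diverges. This can lower the required sample size from polynomial to logarithmic in the dimension. It proves, in these models, the suggestion of Mi *et al.* that full perturbation is suboptimal.

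The results concern square loss and batch size one, without weight decay. The limit $\eta,\rho\to0$ is taken before $t\to\infty$, and the separations measure samples, not running time. For general networks we prove stationarity but not global optimality. Data-dependent masks, such as the Fisher mask, are not covered.

---

# Supplementary Materials

## A Proofs

The normal space of $\Gamma$ is spanned by the $\nabla f_i$. So (2) can be written, with a continuous multiplier $\lambda(t)\in\mathbb R^n$, as

$$\dot w=-\tfrac12\nabla R+\frac1n\sum_i\lambda_i\nabla f_i. \tag{6}$$

Gradient flow has the same form, with $\lambda_i=y_i-f_i$ and without the term $\nabla R$.

**Lemma 1.** *Along (2), $\dot R=-2\|\dot w\|^2$, so $\int\|\dot w\|^2dt\le R(0)/2$. If the maximal interval of existence is finite, then $w(t)$ converges to an interpolator outside $\Gamma$. For almost every $y$ there is no such point.*

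*Proof.* The identity follows from (2), and the integral bound from $R\ge0$. By Cauchy–Schwarz, the path has finite length on a bounded interval, so it converges to an interpolator. If that point were in $\Gamma$, the solution could be continued. The last claim is Sard's theorem for the map $w\mapsto(f_i(w))_i$. ∎

### A.1 Proof of Theorem 1

**Local expansions.** Choose $\delta_0>0$ so that the nearest-point projection $p(w)$ onto $\Gamma$ is smooth on the closed $3\delta_0$-neighborhood $\mathcal U$ of the compact set $w([0,T])$. Put $\nu=w-p(w)$. The constants below do not depend on $\eta$, $\rho$, or the number $\delta$ introduced later.

The vector $\nu$ is normal to $\Gamma$ at $p(w)$, and $\nabla\|\nu\|^2=2\nu$. Write $r_i=f_i-y_i$. On $\mathcal U$ we have, for some $\mu>0$,

$$r_i=\langle\nabla f_i,\nu\rangle+O(\|\nu\|^2),\qquad \frac1n\sum_ir_i^2\ge\mu\|\nu\|^2-O(\|\nu\|^3),$$

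$$Dp(w)=P(p(w))+O(\|\nu\|),\qquad Dp(w)\nabla f_i(w)=O(\|\nu\|).$$

Write $\epsilon=\rho\operatorname{sign}(r_i)\,b$, where $\|b\|\le1$ and $\kappa:=\langle\nabla f_i,b\rangle\ge0$. The perturbed residual is $\tilde r=r_i+\rho\kappa\operatorname{sign}(r_i)+O(\rho^2)$. The update direction $G=\tilde r\,\nabla f_i(w+\epsilon)$ therefore satisfies

$$G=\tilde r\,\nabla f_i+\rho^2W+O(\rho\|\nu\|+\rho^3),\qquad \|G\|=O(\|\nu\|+\rho). \tag{7}$$

Here $W=\kappa\nabla^2f_i\,b=\nabla^2f_i\,(m\odot\nabla f_i)$. This field is smooth in $w$, and its mean over $(i,m)$ is $\frac12\nabla R$.

**Initial phase.** Fix a small $\delta<\delta_0/2$. Choose a time $T_1$ at which gradient flow is within $\delta/2$ of $w(0)$. On bounded sets, $G$ is bounded and has conditional mean $\nabla L+O(\rho)$. Over $\lfloor T_1/\eta\rfloor$ steps, stopped on leaving a bounded neighborhood of the gradient flow path, the martingale part of the iterates has variance $O(T_1\eta)$. Doob's and Gronwall's inequalities then place the iterate within $\delta$ of $w(0)$, with probability tending to one.

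Condition on such an iterate and restart the step count. There remain $J=\lfloor T/(\eta\rho^2)\rfloor-\lfloor T_1/\eta\rfloor$ steps, and $J\eta\rho^2\to T$. Let $\tau$ be the first $j$ at which $\|\nu_j\|>\delta_0$ or $\|p_j-w(j\eta\rho^2)\|>\delta_0$, capped at $J$. For small $\eta$, all steps up to time $\tau$ stay in $\mathcal U$.

**Normal motion.** Since $\kappa\ge0$, (7) gives

$$\langle\nu,G\rangle\ge r_i^2-C(\rho^2\|\nu\|+\rho\|\nu\|^2+\|\nu\|^3).$$

If $\delta_0$ and $\rho$ are small enough, the mean of the right side is at least $\frac\mu2\|\nu\|^2-C\rho^4$. Thus, for $j<\tau$ and small $\eta$,

$$\mathbb E_j\|\nu_{j+1}\|^2\le(1-\mu\eta/2)\|\nu_j\|^2+C\eta\rho^2(\rho^2+\eta).$$

Summing up to $\tau$ gives

$$\mathbb E\|\nu_\tau\|^2+\frac{\mu\eta}2\,\mathbb E\sum_{j<\tau}\|\nu_j\|^2\le C\Delta,\qquad \Delta:=\delta^2+\rho^2+\eta. \tag{8}$$

**Tangential motion.** By (7) and the expansions of $Dp$,

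$$p_{j+1}-p_j=-\eta\rho^2P(p_j)W(p_j)+\eta\,O\big(\|\nu_j\|^2+\rho\|\nu_j\|+\rho^3+\eta\rho^2\big).$$

By (8) and Cauchy–Schwarz,

$$\mathbb E\sum_{j<\tau}\eta\rho\|\nu_j\|\le\sqrt T\,\Big(\eta\,\mathbb E\sum_{j<\tau}\|\nu_j\|^2\Big)^{1/2}\le C\sqrt\Delta .$$

So the error terms have expected total size $O(\sqrt\Delta)$. The main term is an Euler step for (2) of size $\eta\rho^2$, plus a martingale difference. These differences have total variance $O(\eta\rho^2)$. The vector field of (2) is Lipschitz on the compact set $p(\mathcal U)$. Doob's and Gronwall's inequalities give

$$\mathbb E\max_{j\le\tau}\|p_j-w(j\eta\rho^2)\|\le C\sqrt\Delta .$$

Combine this with (8) and Markov's inequality. With probability $1-O(\Delta^{1/4})$, we have $\tau=J$ and $\|w_J-w(J\eta\rho^2)\|\le\Delta^{1/4}$. Let $(\eta,\rho)\to0$ and then $\delta\to0$. ∎

**Remark 1.** The proof uses only that $\|b\|\le1$, that $\kappa\ge0$, and that $W$ is smooth near $\Gamma$. These also hold for the convention $b=m\odot\nabla f_i/\|\nabla f_i\|$ of [2]. The limit is then $\dot w=-P\,\mathbb E[\omega_i\nabla^2f_i(m\odot\nabla f_i)]$, with $\omega_i=\|m\odot\nabla f_i\|^2/\|\nabla f_i\|^2$.

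### A.2 Proof of Theorem 2

Put $U=\|u\|^2$, $A=\langle u,\dot u\rangle$ and $B=\langle v,\dot v\rangle$.

**(a)** Rescaling preserves $\Gamma$, so $(u,-v,0)$ is tangent to it. Also $R(cu,v/c,z)=c^{-2}R(w)$, so $\langle(u,-v,0),\nabla R\rangle=-2R$. Pairing (2) with this tangent vector gives

$$A-B=R. \tag{9}$$

Since $\dot N=2(A+B)$ and $\dot R=-2\|\dot w\|^2$,

$$-\tfrac12\dot K=N\|\dot w\|^2-A^2+B^2\ \ge\ B^2. \tag{10}$$

The inequality holds because $A^2\le U\|\dot u\|^2$. This proves (a).

**(b)** By (10), $B\in L^2(0,\infty)$. Hence $\|v(t)\|^2=\|v(0)\|^2+2\int_0^tB=o(\sqrt t)$.

Let $Q=U-\|v\|^2$. By (9), $\dot Q=2R=2K/N$. Since $Q\le N$, we get $\frac d{dt}Q^2\le4K$, and therefore $|Q|\le(2+o(1))\sqrt{K_\infty t}$. The same upper bound follows for $N=Q+2\|v\|^2$. Substituting it into $\dot Q=2K/N$ gives $\dot Q\ge(1-o(1))\sqrt{K_\infty/t}$. Thus $Q$, $N$ and $U$ are all asymptotic to $2\sqrt{K_\infty t}$, and $S=KU/N\to K_\infty$.

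To prove (3), note that by (2), modulo normal vectors,

$$\nabla S(w)=2R\,(u,0,0)+U\nabla R\equiv2\,(Ru-U\dot u,\ -U\dot v,\ -U\dot z).$$

At a given time, let $M=\operatorname{diag}(U^{-1/2}I,\,U^{1/2}I,\,I)$, so that $\hat w=Mw$. This linear map leaves $S$ and every $f_i$ invariant. Hence $\nabla S(\hat w)=M^{-1}\nabla S(w)$, and $M^{-1}$ sends normal vectors at $w$ to normal vectors at $\hat w$. It follows that

$$\|P(\hat w)\nabla S(\hat w)\|^2\le4\big(U\|Ru-U\dot u\|^2+U\|\dot v\|^2+U^2\|\dot z\|^2\big).$$

By (9), $\|Ru-U\dot u\|^2=U(U\|\dot u\|^2-A^2+B^2)$. Once $U\ge1$, comparison with (10) gives

$$\|P(\hat w)\nabla S(\hat w)\|^2\le-2U^2\dot K .$$

Since $U^2\sim4K_\infty t$ and $-\dot K$ is integrable, (3) follows.

**(c)** The function $f_i-a_0$ is linear in $(\gamma,\gamma_0)$. So $(y_i-a_0)^2\le U\|\nabla_uf_i\|^2$ on $\Gamma$. Averaging over $i$ gives $V_y\le S\le K$.

The same function is linear in $a$, so $V_y\le\|a\|^2\operatorname{tr}H$. Also $\nabla_{\gamma_0}f_i=a$, so $\|a\|^2\le R$. Therefore $\operatorname{tr}H\ge V_y/R=V_yN/K$, and (b) completes the proof. ∎

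### A.3 Proof of Theorem 3

Put $\zeta_r=\prod_lz_{lr}$ and $g_r=\zeta_r\Psi_rv_r$. Then $h_r=u_rg_r$ and $R=\sum_r\|g_r\|_n^2$. Let $\lambda^{(r)}$ be the orthogonal projection of $\lambda$ onto $E_r$, and let $e_r=u_r\lambda^{(r)}-g_r\in E_r$. Equation (6) gives

$$\dot u_r=\langle\lambda^{(r)},g_r\rangle_n,\qquad \dot v_r=\zeta_r\Psi_r^*e_r,\qquad z_{lr}\dot z_{lr}=\langle v_r,\dot v_r\rangle=\langle e_r,g_r\rangle_n. \tag{11}$$

**Existence.** By (11), $z_{lr}^2-\|v_r\|^2$ is constant and $\frac d{dt}(u_r^2-\|v_r\|^2)=2\|g_r\|_n^2\ge0$. Under gradient flow both differences are constant. So $|u_r|,|z_{lr}|\ge\alpha$ in both phases. Since the $E_r$ span $\mathbb R^n$, there is $\mu>0$ such that, for all $c\in\mathbb R^n$,

$$\Big\|\frac1n\sum_ic_i\nabla_vf_i\Big\|^2\ge\alpha^{2q+2}\sum_r\|\Psi_r^*c\|^2\ge\mu\|c\|_n^2. \tag{12}$$

Along gradient flow this gives $\|\nabla L\|^2\ge2\mu L$. Hence $L$ decays exponentially and $\frac d{dt}\sqrt L\le-\sqrt{\mu/2}\,\|\dot w\|$. The path has finite length, and by (12) its limit is in $\Gamma$. By (12) and Lemma 1, the slow flow exists for all time.

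**Lower bounds.** At every point of $\Gamma$,

$$\Omega\le\sum_r|u_r|\,\|g_r\|_n\le\sqrt S\le\sqrt K .$$

In particular $K_\infty\ge\Omega^2>0$, so Theorem 2(b) applies.

**The growth of each gain controls the multiplier.** By (11), $\|\dot v_r\|\ge\alpha^q\sigma_r\|e_r\|_n$ when $E_r\neq0$. Lemma 1 then gives

$$\varepsilon_r:=\Big(\int_0^\infty\frac{\|e_r\|_n^2}{u_r^2}\Big)^{1/2}\le\frac{\sqrt{R(0)/2}}{\alpha^{q+1}\sigma_r}.$$

Fix $t$. Put $X_r^2=\int_0^t\|\lambda^{(r)}\|_n^2$ and $Y=\frac12\log(N(t)/\alpha^2)$. By (11),

$$\frac d{dt}\log|u_r|=\|\lambda^{(r)}\|_n^2-\langle\lambda^{(r)},e_r/u_r\rangle_n .$$

Integrating gives $X_r^2-\varepsilon_rX_r\le\log|u_r(t)/u_r(0)|\le Y$. Hence $X_r\le\sqrt Y+\varepsilon_r$.

**Comparison with a minimizer.** Both $h$ and $h^*$ sum to $y$, so

$$A=\sum_ru_r\dot u_r=\langle\lambda,y\rangle_n=\sum_r\langle\lambda^{(r)},h_r^*\rangle_n .$$

Minkowski's inequality yields

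$$\Big(\int_0^tA^2\Big)^{1/2}\le\sum_r\|h_r^*\|_nX_r\le\Omega\sqrt Y+C_0/\sqrt2. \tag{13}$$

On the other hand, (9) gives

$$\frac12\frac d{dt}\log N=\frac{A+B}N=\frac{A^2-B^2}K\le\frac{A^2}{K}.$$

Since $K$ is nonincreasing, $\int_0^tA^2\ge\frac12K(t)\log(N(t)/N(0))$. Together with (13), this proves (5).

**The limit.** By Theorem 2(b), $N\to\infty$. So (5) gives $K_\infty=\Omega^2$, and then $N\sim2\Omega\sqrt t$. The feasible vectors $h(t)$ are bounded and their objective tends to $\Omega$, so every limit point minimizes (4).

Finally, units with $E_r=0$ never move, while $\|u\|\to\infty$. Therefore

$$\operatorname{tr}H\ge\operatorname{tr}H_{vv}\ge\alpha^{2q}\sum_{r:E_r\ne0}\sigma_r^2u_r^2\to\infty .\qquad∎$$

### A.4 Proof of Theorem 4

Identify $\phi_r$ with its vector of training values. Put $s_r=\|\phi_r\|_n$ and $\beta_r=u_rv_r$.

**Lemma 2.** *In the setting of Section 5, suppose that the $\phi_r$ span $\mathbb R^n$. Then $w^{\rm full}$ exists for all time. If $\sum_j\beta^\circ_j\phi_j=y$, then for all $t\ge0$ and all $r$ with $s_r>0$,*

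$$\min\{\beta_r(t)^2,|\beta_r(t)|\}\le4\|\beta^\circ\|^2+\frac2{s_r^2}\sum_js_j^2|\beta_j^\circ| .$$

*Proof.* Here $R=\sum_rs_r^2(u_r^2+v_r^2)$, so (6) reads

$$\frac d{dt}(u_r\pm v_r)=\big(\pm\langle\lambda,\phi_r\rangle_n-s_r^2\big)(u_r\pm v_r).$$

Gradient flow obeys the same equation without $s_r^2$, and its multiplier is integrable by A.3. Let $\Lambda(t)$ be the integral of the multiplier over both phases. Then

$$u_r\pm v_r=\exp\big(\pm\langle\Lambda,\phi_r\rangle_n-s_r^2t\big).$$

In particular $u_r\ge e^{-s_r^2t}$. The Jacobian in $v$ thus keeps full rank at any finite limit time, and Lemma 1 gives global existence.

Fix $t$ and let $\chi_r(b)=\operatorname{arcsinh}(2e^{2s_r^2t}b)$. The formula above gives $\chi_r(\beta_r(t))=2\langle\Lambda,\phi_r\rangle_n$. This is the optimality condition for minimizing the convex function

$$F(\beta)=\sum_r\int_0^{|\beta_r|}\chi_r(b)\,db$$

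over interpolating $\beta$. Hence $F(\beta(t))\le F(\beta^\circ)$.

For $b\ge0$ we have

$$\min\{1,2b\}\,\big(\tfrac12+2s_r^2t\big)\le\chi_r(b)\le2b+2s_r^2t .$$

The left side uses concavity, monotonicity and $\operatorname{arcsinh}c\ge\log(2c)$. The right side uses $\operatorname{arcsinh}(cb)\le\operatorname{arcsinh}b+\log c$ for $c\ge1$. Integrating both bounds gives

$$\big(\tfrac14+s_r^2t\big)\min\{\beta_r(t)^2,|\beta_r(t)|\}\le F(\beta(t))\le F(\beta^\circ)\le\|\beta^\circ\|^2+2t\sum_js_j^2|\beta_j^\circ| .$$

Divide by $\frac14+s_r^2t$. ∎

Now condition on $b_1,\dots,b_k$. Constants may depend on them and on the teacher, and the conditioning is removed at the end by dominated convergence. The variables $\langle o_r,x_i\rangle$ are independent standard Gaussians. By the law of large numbers, $\|y\|_n$ and $s_1,\dots,s_k$ converge in probability to positive constants.

**Private units.** Let $\varepsilon=1/\log d$. Call a unit $r>k$ *private to $i$* if $\phi_r(x_i)\in[\varepsilon,2\varepsilon]$ and $\phi_r$ vanishes on the other training inputs.

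The activation probability $\mathbb P_x(\phi_r(x)>0)$ is uniform on $(0,1)$ as a function of $b_r$. It lies in $[\frac1{2n},\frac1n]$ with probability $\frac1{2n}$. In that case the threshold $\theta=-b_r$ satisfies $1\le\theta\le\sqrt{2\log 2n}$ for large $d$.

For $\theta\ge1$, the Gaussian density at $\theta$ is at least the tail probability beyond $\theta$. Since $\theta\varepsilon\to0$, the density is at least $\frac1{4n}$ throughout $[\theta,\theta+2\varepsilon]$. So a unit is private to a given $i$ with probability at least

$$\frac1{2n}\cdot\frac\varepsilon{4n}\cdot\Big(1-\frac1n\Big)^{n-1}\ge\frac{\varepsilon}{22n^2}.$$

Different units are independent, and $\varepsilon d/n^2\ge\sqrt d/\log d$. By Chernoff's bound and a union bound, with probability tending to one every $i$ has $Q_i\ge\varepsilon d/(50n^2)$ private units. In particular the features span $\mathbb R^n$, so both flows exist for all time.

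**Proof of (b).** Set $\beta_r^\circ=y_i/(Q_i\phi_r(x_i))$ when $r$ is private to $i$, and $\beta^\circ_r=0$ for all other units. This vector interpolates, and

$$\|\beta^\circ\|^2\le\frac{50\,n^3\|y\|_n^2}{\varepsilon^3d}\to0,\qquad \sum_rs_r^2|\beta^\circ_r|\le2\varepsilon\|y\|_n\to0 .$$

Lemma 2 gives $\sup_{t\geq0}\max_{r\le k}|\beta_r(t)|\to0$ in probability. The features of a fresh input are independent, so uniformly in $t$,

$$\operatorname{Err}\ge\operatorname{Var}(f-f^*)\ge\sum_{r\le k}(\beta_r(t)-\beta_r^*)^2\operatorname{Var}\phi_r=(1-o(1))\operatorname{Var}f^*. \tag{14}$$

The trace is nonincreasing by Lemma 1.

**Proof of (a).** We use a least-squares dual certificate, as in [23], built from centered features.

For $r\le k$, let $\tilde\phi_r$ be $\phi_r$ minus its sample mean. The Gram matrix of these $k$ vectors converges in probability to the positive diagonal matrix $\operatorname{diag}(\operatorname{Var}\phi_r)$. With probability tending to one, there is therefore a linear combination $\lambda^*$ of them, with bounded coefficients, such that

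$$\langle\lambda^*,\phi_r\rangle_n=s_r\operatorname{sign}\beta_r^*\quad(r\le k),\qquad \sum_i\lambda_i^*=0,\qquad \|\lambda^*\|_\infty\le C\sqrt{\log n}.$$

Fix $j>k$. Condition on the first $k$ features and on the multiset of entries of $\phi_j$, and suppose $s_j>0$. The entries of $\phi_j$ then appear in uniformly random order. So $\langle\lambda^*,\phi_j\rangle_n/s_j$ has the law of $n^{-1/2}\sum_ia_i\lambda^*_{\pi(i)}$, where $\pi$ is a uniform permutation, $a_i\ge0$ and $\sum_ia_i^2=1$.

The coordinates of a uniformly permuted vector are negatively associated [24]. In particular, for nonnegative functions of distinct coordinates that are all increasing or all decreasing, the mean of the product is at most the product of the means. Together with Hoeffding's lemma, this gives

$$\mathbb E\exp\Big(c\sum_ia_i\lambda^*_{\pi(i)}\Big)\le\exp\big(c^2\|\lambda^*\|_\infty^2/2\big)\qquad\text{for all }c\in\mathbb R .$$

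Hence $|\langle\lambda^*,\phi_j\rangle_n|>s_j/2$ has probability at most $2\exp(-n/(8C^2\log n))$. Since $n\ge(\log d)^2$, a union bound shows that, with probability tending to one, this happens for no $j>k$.

On that event, every interpolating $\beta$ satisfies

$$\sum_{r\le k}s_r|\beta_r^*|=\langle\lambda^*,y\rangle_n\le\sum_{r\le k}s_r|\beta_r|+\frac12\sum_{r>k}s_r|\beta_r| .$$

So every minimizer of (4) has $h_r=0$ for $r>k$. The first $k$ features are linearly independent, so the teacher is the unique minimizer.

Theorem 3, with $q=0$ and $\alpha=1$, now gives $\beta_r(t)\to\beta^*_r$ whenever $s_r>0$, where $\beta^*_r=0$ for $r>k$. Units with $s_r=0$ lie outside the teacher and keep $\beta_r=0$. Thus $\operatorname{Err}\to0$. The same theorem gives $\operatorname{tr}H\to\infty$. ∎

### A.5 Proof of Theorem 5

Here $s_r=r^{-1/4}$ exactly, and $\|y\|_n\le\|\beta^*\|_1$. Let $\Xi$ be the $n\times d$ matrix of signs.

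**Proof of (b).** Let $\Xi'$ consist of the last $d'=\lceil d/2\rceil$ columns of $\Xi$. Then

$$\mathbb E\|\Xi'\Xi'^\top/d'-I\|_F^2=n(n-1)/d'\to0 .$$

So $\Xi'\Xi'^\top\succeq\frac d4I$ with probability tending to one. The features then span $\mathbb R^n$, and there is a vector $c$ with $\Xi'c=y$ and $\|c\|^2\le4n\|y\|_n^2/d$.

Put $\beta_r^\circ=c_r/s_r$ on these columns and zero elsewhere. Then

$$\|\beta^\circ\|^2\le\sqrt d\,\|c\|^2=O(n/\sqrt d),\qquad\sum_rs_r^2|\beta^\circ_r|\le(d/2)^{-1/4}\sqrt d\,\|c\|=O(\sqrt n/d^{1/4}).$$

Both tend to zero. Lemma 2 and (14) give (b).

**Proof of (a).** In the variables $s_r\beta_r$, problem (4) is $\ell_1$ minimization with measurement matrix $\Xi$. We use the following standard fact [25], [26]. If $n\ge Ck\log d$, then with probability tending to one every $k$-sparse vector is the unique vector of least $\ell_1$ norm having its measurements. In particular $y\neq0$, and Theorem 3 gives (a).

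Finally, suppose that the gradient is normalized before masking. Since $|x_r|=s_r$ for every input, the weights in Remark 1 are

$$\omega_i=\omega(w)=\frac{\sum_rs_r^2v_r^2}{\sum_rs_r^2(u_r^2+v_r^2)}\qquad\text{for all }i .$$

On $\Gamma$ we have $0<\omega\le1$, because $y\ne0$. The limiting flow is (2) multiplied by $\omega$. It reaches $w^{\rm sp}(t)$ at time $\int_0^t\omega(w^{\rm sp}(t'))^{-1}dt'$, which is finite for each $t$ and tends to infinity with $t$. It therefore traces the whole of the same path, and (a) holds for it as well. ∎
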